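\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title[ReLU networks with a few superexpressive neurons]{On the uniform approximation by ReLU networks with a few superexpressive neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov constructed a smooth sigmoidal function for which two neurons with a common weight approximate every continuous function on an interval. We determine what such neurons are worth inside a deep network with $d$ inputs. Consider ReLU networks with $W$ unrestricted real parameters, of any depth and with skip connections, in which $m$ neurons may have arbitrary continuous activation functions. Suppose that these neurons have at most $k$ different weight vectors. For $1\le k<d$ and $2k\le m\le W$, we prove that the worst-case uniform error on the H\"older class of smoothness $r$ on $[0,1]^d$ has the exact order $(mW)^{-r/(d-k)}(W/m)^{-r/d}$. For $k\le m<2k$ the same holds up to a power of $\log W$. In particular, $m<d$ such neurons change the ReLU exponent $2r/d$ into $r/d+r/(d-m)$. With $d$ of them the error decays at least exponentially, and networks of some fixed size are dense in $C([0,1]^d)$ if and only if $k\ge d$. All upper bounds hold with the activation function of Guliyev and Ismailov.
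\end{abstract}

\maketitle
\tableofcontents

\section{Introduction} \label{sec:introduction}

The number of neurons needed to reach a given accuracy depends strongly on the activation function. For the rectified linear unit (ReLU) $t_+=\max\{t,0\}$ the answer is known. Deep networks with $W$ parameters approximate functions of $d$ variables and smoothness $r$ with uniform error of order $W^{-2r/d}$, and this order cannot be improved. This is due to Yarotsky \cite{Y18} and to Yarotsky and Zhevnerchuk \cite{YZ20} (see also \cite{LSYZ21, S23}).

At the other extreme are the activation functions now called \emph{superexpressive}, for which a network of fixed size reaches every accuracy. The first one was found by Maiorov and Pinkus \cite{MP99}, and further examples were given in \cite{GI18b, Y21, ZSY22}. Recently Cheng, Wang and Wang \cite{CWW26} showed that $d+1$ hidden neurons are necessary and sufficient if the activation function may be discontinuous. In one variable there is the following result.

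\begin{theorem}[Guliyev and Ismailov \cite{GI18}] \label{thm:GI}
There is an infinitely differentiable sigmoidal function $\sigma$ with the following property. For every $g\in C[0,1]$ and $\varepsilon>0$ there are numbers $c_0$, $c_1$, $\theta$ such that
\[
  |g(t)-c_0-c_1\sigma(t-\theta)|<\varepsilon,\qquad t\in[0,1].
\]
\end{theorem}

This is the form obtained in the proof of \cite[Theorem 4.1]{GI18}, where $c_0$ is then written as a second neuron with the same weight. It is also shown there that one hidden layer with boundedly many different weights is not universal for $d\ge2$. In fact, with $n$ neurons in one hidden layer the best order is $n^{-r/(d-1)}$, whatever the activation function \cite{M99, GSSV24}.

These results leave open what one such neuron, or one shared weight, contributes to an otherwise ordinary network. In this paper, we answer this question.

A \emph{network} is a directed acyclic graph with inputs $x_1,\dots,x_d$. Each hidden neuron applies its activation function to $\mathbf w\cdot\mathbf y-\theta$, where $\mathbf y$ consists of some inputs and some outputs of earlier neurons. The output neuron is affine. The \emph{size} is the number of weights and thresholds. We denote by $\mathcal N(W,m,k)$ the set of networks of size at most $W$ such that:
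\begin{enumerate}
  \item all hidden neurons are ReLU neurons, except for at most $m$ \emph{special neurons}, each of which has its own arbitrary continuous activation function;
  \item the special neurons form at most $k$ \emph{groups}, and the neurons of a group have the same incoming connections and the same weights on them.
\end{enumerate}
The second condition is void for $k=m$. Neither the depth nor the magnitude of the parameters is restricted.

Write $r=\nu+\alpha$, where $\nu\ge0$ is an integer and $0<\alpha\le1$. Let $H^r$ be the class of functions on $\R^d$ whose partial derivatives of order at most $\nu$ are bounded by $1$, and whose derivatives of order $\nu$ are $\alpha$-H\"older with constant $1$. Put
\[
  E(W,m,k):=\sup_{f\in H^r}\ \inf_{F\in\mathcal N(W,m,k)}\ \max_{x\in[0,1]^d}|f(x)-F(x)|.
\]
This quantity does not change if every special neuron is required to use the function $\sigma$ of Theorem~\ref{thm:GI} (Lemma~\ref{lem:sigma}). Our main result, Theorem~\ref{thm:main}, states that
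\[
  E(W,m,k)\asymp(mW)^{-\frac r{d-k}}\Big(\frac Wm\Big)^{-\frac rd}\qquad(1\le k<d,\quad 2k\le m\le W),
\]
and that the same is true up to a logarithmic factor for $k\le m<2k$. Thus $m<d$ special neurons give the exponent
\[
  \frac rd+\frac r{d-m}.
\]
Already one special neuron improves the optimal ReLU rate by a power of $W$, but $d-1$ of them still give only a polynomial rate. If the special neurons are limited only by the size of the network, the order is $W^{-2r/(d-k)}$, so that each shared weight removes exactly one dimension. Finally, we show that $d$ special neurons give an exponential rate, and that networks of bounded size can be universal precisely when $k\ge d$. For $d=k=1$ the last statement reduces to Theorem~\ref{thm:GI}.

The reason for the formula is topological. Special neurons can store any amount of information, but along a fiber of the map formed by their $k$ inputs they deliver only $m$ constants. From these constants the ReLU part can read about $mW$ bits, and from its own parameters about $W^2$ bits. Gromov's waist inequality \cite{G03} shows that large fibers occur in every subcube, and this gives the lower bound. For the upper bound we store the function near a sparse skeleton in the ReLU part, and arrange that off this skeleton all fibers are small enough.

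Several tools are borrowed. Bit extraction comes from \cite{BMM98, Y18}, shifted grids from Kolmogorov \cite{K57}, their combination by medians from \cite{LSYZ21, S23}, and the counting of sign patterns from \cite{W68, GJ95}. The retraction onto a dual skeleton is a standard device. Maps with few large fibers were studied by Alpert and Guth \cite{AG15}.

Throughout, $|\cdot|$ is the maximum norm on vectors. Unless stated otherwise, the positive constants $c$, $C$ and those implied by $O$ and $\asymp$ depend only on $d$ and $r$.

\section{Construction of the activation functions} \label{sec:construction}

Let $f\in H^r$ and $1\le k<d$. Let $N$ be a sufficiently large integer and $k\le m\le N$. In this section, we encode $f$ by $N$ constants and by the activation functions of one group of special neurons.

Let $L$ be the largest power of $2$ such that
\begin{equation} \label{eq:L}
  L^{d-k}\le\begin{cases} mN, & m\ge2k,\\ N/\log N, & m<2k,\end{cases}
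\end{equation}
and let $n$ be the largest power of $2$ such that
\begin{equation} \label{eq:n}
  n^d\le N^2L^k.
\end{equation}
Since $L^{d-k}\le N^2$, the number $L$ divides $n$. Moreover, $\log L\asymp\log n\asymp\log N$. We work in the cube $[0,n]^d$ and proceed in five steps.

\medskip
1. \emph{Records of plates.} Put $s:=\nu+1$ and $v(a):=\lfloor n^rf(a/n)\rfloor$ for $a\in\Z^d$. For $y\in\R^d$, interpolate $v$ on the set $\lfloor y\rfloor+\{0,\dots,\nu\}^d$ by a polynomial of degree at most $\nu$ in each variable. Let $V(y)$ be the integer part of the value of this polynomial at $y$. Interpolation reproduces Taylor polynomials of degree $\nu$, so
\begin{equation} \label{eq:V}
  |V(y)-n^rf(y/n)|\le C.
\end{equation}

The differences of order $s$ of $v$ along a coordinate axis are integers bounded by $2^s+1$. Consider a run of $\ell:=\log_2n$ consecutive integer points parallel to an axis. The values of $v$ on it are determined by the first $s$ values and by these differences. Hence they can be written as a binary string of a fixed length $b=O(\ell)$. We call such a string a \emph{word}.

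For a $k$-element set $I\subset\{1,\dots,d\}$ and $a\in\Z^d$, define the \emph{plate}
\[
  \Pi(I,a):=\{y\colon |y_i-a_i|\le3\text{ for }i\in I,\ \ |y_i-a_i|\le L\text{ for }i\notin I\}.
\]
Since $\ell\le L$, the integer points within distance $s$ of a plate are covered by $O(L^{d-k}/\ell)$ runs parallel to the first axis not in $I$. Their words, in lexicographic order, form the \emph{record} of the plate. All records have the same length, which is $O(L^{d-k})$ bits. If $y$ lies in a plate, then $V(y)$ is determined by $y$ and at most $s^d$ words of its record.

\medskip
2. \emph{The skeleton.} For $y\in[0,n]^d$, let $g_i$ be the multiple of $L$ nearest to $y_i$ (the smaller one in case of a tie), and put $\delta_i:=|y_i-g_i|$. We call $y$ \emph{skeletal} if at least $k$ of the numbers $\delta_i$ do not exceed $1$. A skeletal point lies in a plate $\Pi(I,g)$ with $g\in L\Z^d\cap[0,n]^d$. By \eqref{eq:n}, the records of all such plates have total length $O((n/L)^dL^{d-k})=O(N^2)$. We concatenate them and divide the result, without cutting words, into $N$ strings of $O(N)$ bits.

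To a binary string $S=\beta_1\dots\beta_q$ we associate the interval
\[
  J(S):=\sum_{i=1}^q2\beta_i3^{-i}+[0,3^{-q}]\subset[0,1].
\]
Note that $J(S')\subset J(S)$ if $S'$ begins with $S$. For each of the above $N$ strings we fix a point of its interval. We call these points the \emph{stored constants}.

\medskip
3. \emph{Addresses.} Let $\rho(y)$ be the maximum of $1$ and the $k$-th smallest of $\delta_1,\dots,\delta_d$. Then $1\le\rho\le L/2$, and $\rho$ is $1$-Lipschitz. Set
\[
  \tau_i(y):=g_i+\frac L2\,\chi\Big(\frac{y_i-g_i}{\rho(y)}\Big),\qquad\chi(w):=\max\{-1,\min\{w,1\}\}.
\]
If $\delta_i=L/2$, both nearest multiples of $L$ give $\tau_i=y_i$. Thus $\tau_i$ is continuous. For $\rho\ge1$ the function $\chi(w/\rho)$ is $1$-Lipschitz in each of $w$ and $\rho$, so $\tau_i$ is $L$-Lipschitz. Its values lie in $[0,n]$.

For $j=1,\dots,k$, define the $j$-th \emph{address} and the \emph{height} of $y$ by
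\[
  A_j(y):=\Big(\Big\lfloor\tau_i(y)+\frac j{k+1}\Big\rfloor\Big)_{i=1}^d\in\{0,\dots,n\}^d,\qquad h(y):=\Big\lfloor\rho(y)+\frac12\Big\rfloor.
\]
We say that $j$ is \emph{good} for $y$ if
\begin{equation} \label{eq:good}
  \dist\Big(\tau_i(y)+\frac j{k+1},\Z\Big)\ge\frac1{2k+2},\qquad i=1,\dots,d.
\end{equation}
Every nonskeletal point has a good index. Indeed, at most $k-1$ of its coordinates satisfy $\delta_i<\rho$, and each of them violates \eqref{eq:good} for at most one $j$. For the other coordinates $\tau_i=g_i\pm L/2$ is an integer, and \eqref{eq:good} holds for all $j$.

\medskip
4. \emph{Packets.} Let $y$ be nonskeletal, with $A_j(y)=A=(A^1,\dots,A^d)$ for some $j$ and $h(y)=h$. Choose a set $I$ of $k$ coordinates with $\delta_i\le\rho$. Then
\[
  y_i=g_i+\frac{2\rho}L(\tau_i-g_i),\qquad i\in I.
\]
Put
\begin{equation} \label{eq:center}
  a_i:=g_i+\Big\lfloor\frac{2h}L(A^i-g_i)\Big\rfloor\quad(i\in I),\qquad a_i:=g_i\quad(i\notin I).
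\end{equation}
We have $|\rho-h|\le1/2$, $|\tau_i-g_i|\le L/2$, $|\tau_i-A^i|\le1$ and $h\le L/2$. Therefore $|y_i-a_i|\le\frac12+1+1$ for $i\in I$, and $y\in\Pi(I,a)$. Also $|g_i-A^i|\le L/2+1$, which leaves at most two possibilities for each $g_i$ once $A$ is known.

For $A\in\{0,\dots,n\}^d$ and $1\le h\le L-1$, consider the plates given by \eqref{eq:center} for all $I$ and all $g\in L\Z^d$ with $|g-A|\le L/2+1$. There are at most $2^d\binom dk$ of them. Their records, concatenated in lexicographic order and padded to a fixed number of words, form the \emph{packet} $P(A,h)$. It has $O(L^{d-k})$ bits. We have shown that for every nonskeletal $y$ and every $j$, the packet $P(A_j(y),h(y))$ includes the record of a plate containing $y$.

\medskip
5. \emph{The activation functions.} Put $\langle A\rangle:=2L\sum_iA^i(n+1)^{i-1}$, and introduce the \emph{windows}
\[
  \Delta(A,h):=\langle A\rangle+\Big[h-\frac34,\,h+\frac34\Big].
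\]
Two different windows meet only if they have the same address and consecutive heights. We construct at most $m/k$ continuous functions $\R\to[0,1]$ from whose values at any point of $\Delta(A,h)$ one can read $P(A,h)$.

Suppose first that $m\ge2k$, and put $\mu:=\lfloor m/(2k)\rfloor$. By \eqref{eq:L}, each packet can be divided, without cutting words, into $\mu$ strings $P_1(A,h),\dots,P_\mu(A,h)$ of $O(N)$ bits. Windows whose heights have the same parity are disjoint. Hence there are continuous functions $G_{e,l}\colon\R\to[0,1]$, where $e=0,1$ and $l=1,\dots,\mu$, such that
\begin{equation} \label{eq:two}
  G_{e,l}(u)\in J(P_l(A,h))\qquad\text{if }u\in\Delta(A,h)\text{ and }h\equiv e\pmod2.
\end{equation}

Suppose now that $m<2k$. Only one function is available, and it must pass continuously from one packet to the next without ever becoming unreadable. To achieve this we use its digits as a stack. Arrange $1,\dots,L-1$ in a binary search tree: the root is $L/2$, and an odd multiple $h$ of $2^i$, $i\ge1$, has the children $h\pm2^{i-1}$. Of two consecutive integers, the even one is an ancestor of the odd one. Let $S(A,h)$ be the concatenation of the packets $P(A,h')$ along the path from the root to $h$. By \eqref{eq:L}, its length is $O(L^{d-k}\log L)=O(N)$.

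One of the strings $S(A,h)$, $S(A,h+1)$ begins with the other. So we can choose
\[
  \zeta_{A,h}\in J(S(A,h))\cap J(S(A,h+1)),\qquad1\le h\le L-2.
\]
Put also $\zeta_{A,0}:=\zeta_{A,1}$ and $\zeta_{A,L-1}:=\zeta_{A,L-2}$. Let $G$ equal $\zeta_{A,h}$ on $\langle A\rangle+[h+\frac14,h+\frac34]$. Extend it continuously, linearly between these intervals and by constants beyond them. On $\Delta(A,h)$ its values lie between $\zeta_{A,h-1}$ and $\zeta_{A,h}$, and therefore
\begin{equation} \label{eq:one}
  G(u)\in J(S(A,h))\qquad\text{if }u\in\Delta(A,h).
\end{equation}
This completes the construction.

\section{Computation by ReLU and sigmoidal neurons} \label{sec:computation}

The identity function, as well as the minimum, maximum and median of a bounded number of reals, are ReLU networks of bounded size. On $\{0,1\}$, conjunction is $(\beta+\beta'-1)_+$ and negation is $1-\beta$. Hence a Boolean circuit is a ReLU network of proportional size. In particular, a polynomial time computation on $O(\log N)$ bits can be carried out by a ReLU network of size $(\log N)^{O(1)}=O(N)$. The next two lemmas provide the passage from real numbers to bits.

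\begin{lemma} \label{lem:digits}
Let $n$ and $1/\eta$ be powers of $2$, both greater than $1$. There is a ReLU network of size $O(\log(n/\eta))$ which maps each $x\in[0,1]^d$ to $2d+1$ strings of real numbers. At least $d+1$ of these strings are binary expansions of points $y\in\eta\Z^d\cap[0,n]^d$ with $|y-nx|\le\eta$.
\end{lemma}

\begin{proof}
Put $\gamma:=1/(2d+1)$ and $H(w):=\min\{1,(1+w/\gamma)_+\}$. Suppose that $0\le w<2^{p+1}$ and that the fractional part of $w$ is at most $1-\gamma$. Then $\beta:=H(w-2^p)$ is the digit of $2^p$ in $w$, and $w-2^p\beta$ has the same fractional part as $w$. Repeating this, we get all binary digits of $\lfloor w\rfloor$ with size $O(p+1)$.

Apply this to $w=nx_i/\eta+l\gamma$ for $i=1,\dots,d$ and $l=0,\dots,2d$. For each $i$, the condition on the fractional part fails for at most one $l$. For each of the remaining values of $l$ we obtain the point with coordinates $y_i=\eta\lfloor nx_i/\eta+l\gamma\rfloor$.
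\end{proof}

\begin{lemma} \label{lem:fetch}
Let $p\ge1$ and $q\ge b$. There is a ReLU network of size $O(p+q)$ with the following property. Its inputs are numbers $z_1,\dots,z_p\in[0,1]$ and the binary expansions of positive integers $l\le p$ and $i\le q/b$. If $z_l\in J(S)$, where $S$ consists of at least $i$ words of length $b$, then its output is the $i$-th word of $S$.
\end{lemma}

\begin{proof}
Boolean circuits of sizes $O(p)$ and $O(q)$ produce the indicator vectors $(e_j)$ of $l$ and $(e'_j)$ of $i$. Then $z_l=\sum_j(z_j+e_j-1)_+$. Starting from $w_1:=z_l$, compute
\[
  \beta_j:=\min\{1,(3w_j-1)_+\},\qquad w_{j+1}:=3w_j-2\beta_j,\qquad j=1,\dots,q.
\]
All $\beta_j$ lie in $[0,1]$, and they agree with the bits of $S$ as far as $S$ extends. The $a$-th bit of the required word is $\sum_{j\le q/b}(\beta_{(j-1)b+a}+e'_j-1)_+$.
\end{proof}

The last lemma of this section shows that one activation function is enough.

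\begin{lemma} \label{lem:sigma}
Every network in $\mathcal N(W,m,k)$ is a uniform limit on $[0,1]^d$ of networks with the same graph and the same groups, in which all special neurons have the activation function $\sigma$ of Theorem~\ref{thm:GI}.
\end{lemma}

\begin{proof}
We treat the groups one at a time. On the cube, the common input $u=\mathbf w\cdot\mathbf y$ of a group stays in some interval $[u_0,u_0+\lambda]$ with $\lambda>0$. The output of each of its neurons is a continuous function of $u$. By Theorem~\ref{thm:GI}, it is approximated arbitrarily well by $c_0+c_1\sigma((u-u_0)/\lambda-\theta)$. The rest of the network is continuous, so its output changes arbitrarily little. The new neurons have the common weight $\mathbf w/\lambda$. The numbers $c_0$ and $c_1$ are absorbed into the thresholds and weights of later neurons, and equal weight vectors remain equal.
\end{proof}

\section{Main results} \label{sec:main}

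For the lower bound we need two known facts. The first is a consequence of Warren's theorem \cite{W68} (see \cite{GJ95}): a family of $R$ real polynomials of degree at most $D$ in $P$ variables, where $R,D,P\ge1$, has at most $(8eDR)^P$ sign vectors in $\{-1,0,1\}^R$.

The second is the Gaussian waist inequality of Gromov \cite{G03} (see also \cite{K17}). Let $\gamma_d$ be the standard Gaussian measure and $B^d$ the Euclidean unit ball in $\R^d$. If $1\le k\le d$ and $\psi\colon\R^d\to\R^k$ is continuous, then there is $t\in\R^k$ such that
\[
  \gamma_d\big(\psi^{-1}(t)+\varepsilon B^d\big)\ge\gamma_k(\varepsilon B^k)\qquad\text{for all }\varepsilon>0.
\]
We use it in the following form.

\begin{lemma} \label{lem:waist}
Let a cube be divided into $L^d$ equal closed cells, and let $1\le k\le d$. Every continuous map $u$ of the cube to $\R^k$ has a fiber which meets at least $cL^{d-k}$ cells.
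\end{lemma}

\begin{proof}
We may take the cube $[0,L]^d$. Let $\Phi\colon\R^d\to[0,L]^d$ apply to each coordinate $L$ times the standard normal distribution function. This map is $L$-Lipschitz and takes $\gamma_d$ to the normalized Lebesgue measure. Apply the waist inequality to $u\circ\Phi$ with $\varepsilon=1/L$. We obtain a fiber of $u$ whose $1$-neighborhood has volume at least $L^d\gamma_k(L^{-1}B^k)\ge cL^{d-k}$. Each cell meeting the fiber contributes at most $3^d$ to this volume.
\end{proof}

We can now prove the main theorem.

\begin{theorem} \label{thm:main}
Let $r>0$, $1\le k<d$, $k\le m\le W$ and $W\ge2$. Put
\[
  \Theta:=(mW)^{-\frac r{d-k}}\Big(\frac Wm\Big)^{-\frac rd}.
\]
If $m\ge2k$, then
\[
  c\,\Theta\le E(W,m,k)\le C\,\Theta.
\]
If $m<2k$, then
\[
  c\,\Theta\le E(W,m,k)\le C\,\Theta\,(\log W)^{\frac{rk}{d(d-k)}}.
\]
The same estimates hold if all special neurons have the activation function $\sigma$.
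\end{theorem}

\begin{proof}
The last assertion follows from the others by Lemma~\ref{lem:sigma}.

\medskip
\emph{The upper bound.} Let $f\in H^r$, let $N$ be large and $k\le m\le N$. We use the notation of Section~\ref{sec:construction} and build a network of size $O(N)$ with error $O(n^{-r})$. Apply Lemma~\ref{lem:digits} with $\eta:=n^{-s-2}$. For a given input $x$, we call the points $y$ described in that lemma the \emph{roundings} of $x$.

For $y\in\eta\Z^d\cap[0,n]^d$, the numbers
\[
  \langle A_j(y)\rangle+\rho(y),\qquad j=1,\dots,k,
\]
are dyadic rationals with $O(\log N)$ digits, computable from $y$ in polynomial time. Apply the corresponding ReLU networks to all $2d+1$ strings, and let $u_j(x)$ be the median of the results. The $j$-th group of special neurons has the input $u_j(x)$ and the activation functions $G_{e,l}$, or $G$, of Step~5. There are at most $m$ special neurons in all.

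Let $y$ be a nonskeletal rounding of $x$, and let $j$ be good for $y$. Every rounding $y'$ satisfies $|y'-y|\le2\eta$. Since $N$ is large,
\[
  |\tau_i(y')-\tau_i(y)|\le2L\eta<\frac1{2k+2},\qquad|\rho(y')-\rho(y)|\le\frac14.
\]
By \eqref{eq:good}, we have $A_j(y')=A_j(y)$. Thus at least $d+1$ of the numbers whose median is $u_j(x)$ lie in the window $\Delta(A_j(y),h(y))$. Consequently,
\begin{equation} \label{eq:window}
  u_j(x)\in\Delta(A_j(y),h(y)).
\end{equation}

List the outputs of the special neurons and the stored constants as $z_1,\dots,z_p$, where $p\le2N$. Let $y$ be any rounding of $x$. Then each of the at most $s^d$ words needed for $V(y)$ occurs in a string $S$ of $O(N)$ bits such that $z_l\in J(S)$ for some $l$. For skeletal $y$ this holds by Step~2. For nonskeletal $y$ it follows from Step~4, \eqref{eq:window} with the least good $j$, and \eqref{eq:two} or \eqref{eq:one}.

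In both cases the index $l$ and the position of the word in $S$ do not depend on $f$. They are obtained from $y$ by arithmetic on numbers with $O(\log N)$ digits, in polynomial time. We fetch the words by Lemma~\ref{lem:fetch} and compute $V(y)$ from them, again in polynomial time. Altogether this takes a ReLU network of size $O(N)$.

Apply this network to each of the $2d+1$ strings, and let $F(x)$ be $n^{-r}$ times the median of the results. For every rounding $y$, by \eqref{eq:V} and the choice of $\eta$,
\[
  |n^{-r}V(y)-f(x)|\le Cn^{-r}+C(\eta/n)^{\min\{r,1\}}\le Cn^{-r}.
\]
The roundings are in the majority, so $|F(x)-f(x)|\le Cn^{-r}$.

The network $F$ has size at most $C_0N$, and $n^d\asymp N^2L^k$. For $m\ge2k$, \eqref{eq:L} gives $n\asymp(mN)^{1/(d-k)}(N/m)^{1/d}$. For $m<2k$, the right-hand side has to be divided by $(\log N)^{k/(d(d-k))}$. Given a large $W$, take $N:=\lfloor W/C_0\rfloor$ and replace $m$ by $\min\{m,N\}\asymp m$. This proves the upper bounds. For bounded $W$ they are trivial, since $E\le1$.

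\medskip
\emph{The lower bound.} We now choose new values of $L$ and $n$:
\[
  L:=\big\lceil(KmW)^{1/(d-k)}\big\rceil,\qquad n:=L\big\lceil(W/m)^{1/d}\big\rceil,
\]
where $K\ge1$ is a constant to be fixed later. Divide $[0,1]^d$ into $n^d$ equal closed cells, and assemble these into $M:=(n/L)^d$ cubic \emph{boxes} of $L^d$ cells each. Note that $mM\ge W$.

Let $\varphi\ge0$ be an infinitely differentiable function supported in $[-1,1]$ whose integer translates sum to $1$. For a choice of signs $\xi=(\xi_a)$, $a\in\{0,\dots,n\}^d$, put
\[
  f_\xi(x):=\kappa n^{-r}\sum_a\xi_a\prod_{i=1}^d\varphi(nx_i-a_i).
\]
Here $\kappa=\kappa(d,r)>0$ is so small that $f_\xi\in H^r$ for all $n$ and $\xi$. Suppose that $E(W,m,k)<\kappa n^{-r}$. Then for each $\xi$ there is a network $F\in\mathcal N(W,m,k)$ which is positive on every cell all of whose vertices have the sign $+$, and negative on every cell all of whose vertices have the sign $-$.

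Let $u(x)\in\R^k$ be the vector of common inputs of the groups of $F$, completed by zeros if there are fewer than $k$ groups. Regard the outputs of the special neurons as new independent variables $z\in\R^m$. The common inputs and the output of the network then become ReLU networks $\widetilde u(x,z)$ and $\widetilde F(x,z)$. For $t\in\R^k$, let $z(t)$ be the vector of outputs of the special neurons when their common inputs are $t$. Then
\begin{equation} \label{eq:fiber}
  u(x)=t\quad\Longleftrightarrow\quad\widetilde u(x,z(t))=t,
\end{equation}
and $F(x)=\widetilde F(x,z(t))$ on this set. Indeed, the neurons of a group have the same predecessors, so the groups can be ordered in such a way that each depends only on earlier ones. If $u_i(x)=t_i$ for all $i<j$, then $u_j(x)=\widetilde u_j(x,z(t))$, and \eqref{eq:fiber} follows by induction.

A network, together with one pair $(t,z)\in\R^k\times\R^m$ for each box, defines a \emph{marking} of the cells. A cell gets the mark $+$ if it contains a point $x$ with $\widetilde u(x,z)=t$ and $\widetilde F(x,z)\ge0$, where $(t,z)$ is the pair of its box. It gets the mark $-$ if the same holds with $\widetilde F(x,z)\le0$. A cell may get both marks or none. We say that $\xi$ is \emph{compatible} with a marking if, for each mark, the marked cell has a vertex with that sign.

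For the network chosen for $\xi$, take in each box the value $t$ given by Lemma~\ref{lem:waist} and $z=z(t)$. By \eqref{eq:fiber}, the resulting marking has at least $cML^{d-k}$ marked cells, and $\xi$ is compatible with it. On the other hand, consider any marking with that many marked cells. At least the fraction $2^{-d}$ of them can be chosen so that no two have a common vertex. Each chosen cell forbids at least one of the $2^{2^d}$ choices of signs at its vertices. So the proportion of compatible $\xi$ is at most $\exp(-cML^{d-k})$. Hence the total number $T$ of markings satisfies
\begin{equation} \label{eq:many}
  \log T\ge cML^{d-k}\ge cKmMW.
\end{equation}

We now bound $T$ from above. There are at most $\exp(CW\log W)$ graphs with a choice of special neurons and groups. Fix one of them. The marking does not involve the activation functions of the special neurons. It depends only on the weights, the thresholds and the $M$ pairs $(t,z)$, that is, on
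\[
  P\le W+(k+m)M\le3mM
\]
real variables.

Fix also a cell and one of the at most $2^W$ ways to declare each ReLU neuron active or inactive. The inputs of all neurons then become affine functions of $x$, whose coefficients are polynomials of degree at most $W+1$ in the $P$ variables. Consider the conditions that $x$ lies in the cell, that the inputs of the ReLU neurons have the declared signs, that $\widetilde u=t$, and that $\widetilde F\ge0$ (or $\widetilde F\le0$). They form a system of $O(W)$ nonstrict linear inequalities in $x$ with a bounded solution set. Such a system is solvable if and only if some $d$ independent inequalities, turned into equations, give a point satisfying the others. By Cramer's rule, this is decided by the signs of the minors of orders $d$ and $d+1$ of the augmented matrix.

Thus the whole marking is determined by the signs of at most $n^d2^W(CW)^{d+1}$ polynomials of degree $O(W)$ in $P$ variables. Warren's bound gives
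\[
  \log T\le CmM(W+\log n).
\]
Together with \eqref{eq:many} and the inequality $n\le4KW^3$, this yields $KW\le C(W+\log K)$, where $C$ does not depend on $K$. This is false if $K=K(d,r)$ is large enough. For this $K$ we conclude that $E(W,m,k)\ge\kappa n^{-r}\ge c\,\Theta$.
\end{proof}

The cases $k=m$ and $m=W$ deserve a separate statement.

\begin{corollary} \label{cor:main}
Let $r>0$. If $1\le m<d$, then
\[
  E(W,m,m)=W^{-\frac rd-\frac r{d-m}+o(1)},\qquad W\to\infty.
\]
If $1\le k<d$, then
\[
  E(W,W,k)\asymp W^{-\frac{2r}{d-k}},\qquad W\ge2k.
\]
\end{corollary}

\begin{remark}
The network built for the upper bound has fixed weights: its graph and all its weights are independent of $f$. Only the stored constants, which are thresholds, and the special activation functions depend on $f$. After Lemma~\ref{lem:sigma} is applied, $f$ enters only through the thresholds and the coefficients with which the sigmoidal neurons are read.
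\end{remark}

\begin{remark}
The uniform norm is essential. Taking $\gamma$ small in the proof of Lemma~\ref{lem:digits}, one computes $\sum_i(n+1)^{i-1}\lfloor nx_i\rfloor$ outside a set of arbitrarily small measure with size $O(\log n)$. One special neuron applied to this number gives an exponential rate in $L_p$ for every $p<\infty$.
\end{remark}

\section{Analysis of networks of bounded size} \label{sec:bounded}

The exponent in Theorem~\ref{thm:main} becomes infinite at $k=d$. In this section, we show what happens there. We write $x=(x',t)$ with $x'\in[0,1]^{d-1}$ and $t\in[0,1]$. The first theorem gives the exact number of different weights which the special neurons of a universal network must have.

\begin{theorem} \label{thm:weights}
Let $d,k\ge1$. The set $\mathcal N(W,W,k)$ is dense in $C([0,1]^d)$ for some $W$ if and only if $k\ge d$. For $k<d$, density fails for every $W$ even if the nonspecial neurons may use any of finitely many given continuous functions definable in an o-minimal expansion of the real field.
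\end{theorem}

By Wilkie's theorem \cite{W96}, the last assertion covers the logistic function, the hyperbolic tangent and the softplus function.

\begin{proof}
We first prove the following by induction on $d$. For each $p$, every continuous $f\colon[0,1]^d\to\R^p$ is a uniform limit of networks with $p$ outputs and $d$ groups, whose size is bounded in terms of $d$ and $p$. For $d=1$ we take $p$ special neurons with the common input $x$.

Let $d\ge2$ and $\delta>0$. We may assume that $|f|\le1$ and that $f$ is $\Lambda$-Lipschitz for some $\Lambda$. Put $q:=2^{d-1}$. There is a continuous partition of unity $w_1,\dots,w_q$ on $[0,1]^{d-1}$ such that each $w_j$ is supported in finitely many disjoint closed sets of diameter at most $\delta$. To obtain it, take a fine tensor product partition of unity generated by a function supported in $[-3/4,3/4]$, and sum over each parity class of indices. Number all these sets as $Q_1,Q_2,\dots$, and choose $x'_l\in Q_l$.

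Let $a_j$ be a continuous function on $[0,1]^{d-1}$ equal to $2l$ on each set $Q_l$ belonging to $w_j$. Let $G\colon\R\to[-1,1]^p$ be continuous, with $G(2l+t)=f(x'_l,t)$ for $t\in[0,1]$. For $j=0,\dots,q$ put
\[
  s_j:=w_1+\dots+w_j,\qquad v_j(x'):=f(x',s_j(x')),
\]
so that $0=s_0\le\dots\le s_q=1$. Choose $K$ with $K\delta\ge2\max_j\|a_j\|_\infty$, and define
\begin{align*}
  D&:=\min_{0\le j\le q}|t-s_j|,\\
  u&:=t+\min_{1\le j\le q}\big(a_j+K(s_{j-1}-t)_++K(t-s_j)_+\big),\\
  F&:=\min\Big\{\min_{0\le j\le q}\big(v_j+\Lambda|t-s_j|\big),\ G(u)+2(2-D/\delta)_+\Big\}.
\end{align*}
The last formula and the inequalities below are understood componentwise.

If $D\ge\delta$, then $t$ lies in the interior of one interval $[s_{j-1},s_j]$ and at distance at least $\delta$ from the others. Hence $w_j(x')>0$, $u=t+a_j$, and $|G(u)-f|\le\Lambda\delta$. If $D\le\delta$, the second term in $F$ is at least $1$. So this term is always at least $f-\Lambda\delta$, and it is at most $f+\Lambda\delta$ when $D\ge2\delta$. The first term lies between $f$ and $f+2\Lambda D$. Therefore $|F-f|\le4\Lambda\delta$.

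The function $F$ is computed from $t$ and the vector $(a_j,s_j,v_j)_j$ by a network of bounded size with one group. This vector is a continuous function of $x'$, and the number of its components depends only on $d$ and $p$. Approximating it by the induction hypothesis completes the induction.

Now let $k<d$, and fix $W$ and the finitely many definable activation functions. Repeat the proof of the lower bound in Theorem~\ref{thm:main} with a single box, that is, with an arbitrary $L=n$. If the networks were dense, the first inequality in \eqref{eq:many} would give at least $\exp(cn^{d-k})$ markings for every $n$.

For each of the finitely many architectures, the statement that a cube gets a given mark is a definable relation between the corner and side of the cube on the one hand, and the parameters of the network together with $(t,z)$ on the other. A definable family in an o-minimal structure has finite Vapnik--Chervonenkis dimension \cite{L92}. By Sauer's lemma \cite{S72}, it has only polynomially many traces on a set of $n^d$ cubes. So the number of markings is bounded by a polynomial in $n$, which is a contradiction.
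\end{proof}

If we count the special neurons themselves, Corollary~\ref{cor:main} and the next theorem show that exactly $d$ of them are needed for a rate faster than every power of $W$.

\begin{theorem} \label{thm:neurons}
For all $d\ge1$ and $r>0$ we have $E(W,d,d)\le Ce^{-cW}$. Moreover, the set $\mathcal N(W,3d-2,3d-2)$ is dense in $C([0,1]^d)$ for some $W=W(d)$.
\end{theorem}

\begin{proof}
The case $d=1$ is trivial, so let $d\ge2$. Let $f$ be continuous, with $|f|\le1$ and modulus of continuity $\omega$. Put $T(y):=\dist(y,\Z)$. Fix a continuous piecewise linear function $S$ such that $S(y)-y$ has period $1$ and $S(y)=\lfloor y\rfloor$ whenever $T(y)\ge1/(4d)$. For a positive integer $n$ and $j=0,\dots,d-1$, put
\[
  D_j:=\min_{i<d}T\Big(nx_i+\frac jd\Big),\qquad u_j:=t+2\sum_{i<d}(n+1)^{i-1}S\Big(nx_i+\frac jd\Big).
\]
Where $D_j\ge1/(4d)$, the number $u_j$ determines $t$ and a cube of side $1/n$ containing $x'$. Different cubes correspond to disjoint closed intervals of values of $u_j$. Hence there is a continuous $G_j\colon\R\to[-1,1]$ with $|G_j(u_j)-f|\le\omega(1/n)$ on this set. Define
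\[
  F:=\min_j\big(G_j(u_j)+2(2-4dD_j)_+\big).
\]
Every term of the minimum is at least $f-\omega(1/n)$. For each $i<d$, the inequality $T(nx_i+j/d)<1/(2d)$ holds for at most one $j$. So $D_j\ge1/(2d)$ for some $j$, and the corresponding term is at most $f+\omega(1/n)$. Thus $|F-f|\le\omega(1/n)$.

The map $y\mapsto(T(y),T(y+1/4))$ is a piecewise linear bijection of $\R/\Z$ onto the boundary of a square. Therefore each of the periodic functions $T(y+j/d)$ and $S(y+j/d)-y$ is the composition of this map with a fixed continuous piecewise linear function on the plane. Such a function is a ReLU network \cite{ABMM18}. So $F$ is computed from $x$ and the $2d-2$ numbers $T(nx_i)$, $T(nx_i+1/4)$, $i<d$, by a network of bounded size with $d$ special neurons.

These numbers can be produced by $2d-2$ further special neurons, which proves the second assertion. They can also be produced by ReLU networks of size $O(\log n)$, by iterating the tent map \cite{T16}. Since $\omega(1/n)\le Cn^{-\min\{r,1\}}$ for $f\in H^r$, this proves the first assertion.
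\end{proof}

Two questions remain open. We do not know whether the logarithmic factor in Theorem~\ref{thm:main} is needed for $m<2k$. Also, Theorems~\ref{thm:weights} and~\ref{thm:neurons} place the least number of special neurons in a universal network of bounded size between $d$ and $3d-2$, and we have not determined it for $d\ge2$.

\end{document}
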